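\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\VAR}{\mathbb{VAR}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Bound on the Service Performance of Stochastic Clearing Systems with Stationary Ergodic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A stochastic clearing system saves on shipments by making orders wait. For Poisson input, Wei, \c{C}etinkaya and Cline proved that the quantity-based policy has the least \emph{Average Order Delay} ($AOD$) among renewal-type policies with the same expected cycle length. They left more general inputs open. We extend their theorem to all nonanticipating policies, for all stationary ergodic positive interarrival times with finite mean $1/\lambda$ and any jointly stationary observations. Let $N(t)$ count the orders following a typical order, and let $V$ be the supremum of $\E[N(\tau)/\lambda-\tau]$ over stopping times bounded by the arrival time of some fixed order. At equal mean load, no policy improves on the $AOD$ of the quantity-based policy by more than $V$, and the best improvement converges to $V$ as the load grows. This characterizes the inputs for which that policy is optimal at every integer load. We compute $V$ for renewal input and for Markovian input with an observed phase. For Poisson input modulated by two hidden phases, we obtain both $V$ and the next term of the optimal $AOD$, a fractional power of the load, with its constant. Finally, for every Poisson input whose nonconstant rate is modulated by a finite irreducible Markov chain, suitable hybrid policies outperform the quantity-based policy at all large loads. This reverses the ranking known for Poisson input.
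\end{abstract}

\section{Introduction \& Motivation}

In the stochastic clearing systems introduced by Stidham \cite{Stid74}, random input accumulates until a controller removes all of it at once. Such models arise in bulk service queues \cite{DS73}, inventory control \cite{Stid77} and vehicle dispatching \cite{Ross69}. In shipment consolidation, the input consists of customer orders, and a clearing is the departure of a truck. Fewer departures mean fuller trucks and longer waits. It is therefore natural to fix the frequency of departures and compare policies by their \emph{Average Order Delay} ($AOD$) \cite{CMW14,WCC}.

Under Poisson input, the past says nothing about future orders, and the best use of a given frequency is to ship equal loads. Under other inputs, the dispatcher may be able to recognize a slow period and ship before it has run its course. This reduces waiting but makes the loads unequal. In this paper, we determine the largest net gain from such decisions for an arbitrary stationary ergodic order stream. It equals the largest amount by which the expected number of orders up to a stopping time, divided by the order rate, can exceed the expected elapsed time.

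Section \ref{sec:lit} reviews earlier results and summarizes ours. Section \ref{sec:AOD} gives a formula for the delay under any policy and specializes it to several inputs. Section \ref{sec:prop} collects auxiliary properties. The main theorem is proved in Section \ref{sec:main}, and its refinements for Markovian input in Section \ref{sec:markov}. Section \ref{sec:concl} concludes, and the Appendix treats several commodities.

\section{Relevant Literature \& Contributions}\label{sec:lit}

The closest earlier work is that of Wei, \c{C}etinkaya and Cline \cite{WCC}, which builds on \cite{CMW14}. The following policies are among those compared there.
\begin{itemize}
\item The quantity-based policy (QP) clears at every $q$-th order.
\item The time-based policies clear when a timer of length $T$ expires. The timer starts at the previous clearing under TP1, and at the first subsequent order under TP2.
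\item The hybrid policies HP1 and HP2 use the timers of TP1 and TP2, respectively, but clear earlier if the load reaches a limit $q_H$.
\end{itemize}
For Poisson input and a fixed expected cycle length, QP minimizes $AOD$ among renewal-type policies \cite[Theorem 5.1]{WCC}. Each HP is better than the corresponding TP, and its $AOD$ increases with $q_H$ \cite[Theorems 5.3 and 5.5]{WCC}. That paper lists Markov-modulated, renewal and multi-commodity inputs among its open problems.

The same authors treat independent Brownian inputs in \cite{WCCb}, and add inventory replenishment to the Poisson model in \cite{WCCc}. For Poisson input with a fixed clearing cost, Lu, Ren and Liu \cite[Theorem 6.3]{LRL} show that no causal policy has a smaller cost rate than the best QP. All of these results rely on independent increments. For discrete-time Markovian input, Bookbinder, Cai and He \cite{BCH11} give methods for evaluating consolidation policies, and He, Bookbinder and Cai \cite{HBC20} obtain the structure of optimal policies from a Markov decision process. We know of no earlier sharp bound on the loss from using QP under general dependent input.

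Write $A(q)$ for the infimum of $AOD$ over policies with mean load at least $q$. QP has $AOD=(q-1)/(2\lambda)$. With $V=\sup_\tau\E[N(\tau)/\lambda-\tau]$, defined precisely in Eq.~\eqref{V}, our results are as follows.
\begin{itemize}
\item For every stationary ergodic input satisfying Assumption \ref{asm},
\[
\sup_{q\ge1}\Bigl\{\frac{q-1}{2\lambda}-A(q)\Bigr\}
=\lim_{q\to\infty}\Bigl\{\frac{q-1}{2\lambda}-A(q)\Bigr\}=V
\]
(see Theorem \ref{main}). No mixing condition or second moment is needed. Poisson input has $V=0$, which recovers the optimality of QP in \cite{WCC}.
\item For the same inputs, QP is optimal for every integer $q$ if and only if the conditional mean time to the next order never exceeds $1/\lambda$ (see Corollary \ref{char}).
\item For Poisson input modulated by two hidden phases,
\[
A(q)=\frac{q-1}{2\lambda}-V+(C+o(1))q^{-\gamma}\qquad(q\to\infty),
\]
and we identify $C>0$ and $\gamma\in(0,1)$ (see Theorem \ref{rate}).
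\item For finite irreducible Markovian input whose phase chain at arrivals is aperiodic, we find the $AOD$ of the HPs up to $o(1)$ when $T\to\infty$ and $q_H-\lambda T$ is of order $\sqrt T$. In this regime they remain better than the TPs, and some of them beat QP precisely when the index of dispersion exceeds one (see Theorem \ref{hybrid} and Corollary \ref{ranking}).
\end{itemize}

The convexity step in our lower bound is the one used in \cite{WCC}. What removes the Poisson assumption is that we attach a stopping time to each order rather than to each cycle. The Markovian results also use two standard devices: the correction of a centered process to a martingale, which goes back to Gordin \cite{Gor69}, and perturbed test functions \cite{Kus84}.

\section{Average Order Delay ($AOD$) under Stationary Input}\label{sec:AOD}

We observe the system from the arrival of a typical order, numbered $0$, which is removed at once. Order $n\ge1$ arrives at $S_n=X_0+\dots+X_{n-1}$. Put $S_0=0$ and $N(t)=\max\{n:S_n\le t\}$. We call $[S_n,S_{n+1})$ \emph{gap $n$}.

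\begin{asm}\label{asm}
There is an invertible, measure-preserving, ergodic shift $\theta$ such that $X_n=X_0\circ\theta^n$, where $X_0>0$ and $\E[X_0]=1/\lambda<\infty$. The dispatcher's information is a right-continuous filtration $\{\F_t\}_{t\ge0}$ in which each $S_n$ is a stopping time. The stopping times $\sigma\ge S_n$ are exactly the times $S_n+\tau\circ\theta^n$ with $\tau$ a stopping time.
\end{asm}

This assumption is in force throughout. Its last sentence says that the same decision rules are available from every order onward. It holds when $\F_t$ is the history on $(-\infty,t]$ of the orders and of any jointly stationary observations.

A \emph{policy} is an increasing, locally finite sequence of stopping times at which the system is cleared. It may also depend on an independent random variable drawn at time zero. Fix $n$, and let $K_n$ be the number of clearings before $S_n$. For $1\le i\le n$, let $\tau_i$ be the minimum of $S_n$ and the first clearing time at or after $S_i$. The waiting accumulated by time $S_n$ is $W_n=\sum_{i=1}^n(\tau_i-S_i)$. We define the $AOD$ and the \emph{mean load} $m$ by
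\[
AOD=\limsup_{n\to\infty}\frac{\E[W_n]}{n},\qquad
\frac1m=\limsup_{n\to\infty}\frac{\E[K_n]}{n}.
\]
The expected cycle length is $\E[C]=m/\lambda$. For renewal-type policies under Poisson input, the renewal reward theorem shows that these are the quantities in \cite{WCC}. Since $\E[S_j-S_i]=(j-i)/\lambda$, QP always has $m=q$ and $AOD=(q-1)/(2\lambda)$.

Let $\T$ be the set of stopping times $\tau$ such that $\tau\le S_k$ for some nonrandom $k$. Define
\begin{equation}\label{V}
Z(t)=\frac{N(t)}{\lambda}-t,\qquad V=\sup_{\tau\in\T}\E[Z(\tau)]\in[0,\infty].
\end{equation}
Grouping the first $n$ orders by the value of $\tau_i$ gives $K_n'\le K_n+1$ nonempty batches. Denote their sizes by $B_j$ and their departure times by $\sigma_j$. The last of these times is $S_n$.

\begin{lem}\label{identity}
For every policy and every $n$,
\[
\E[W_n]=\frac1{2\lambda}\E\Bigl[\sum_jB_j(B_j-1)\Bigr]-\sum_{i=1}^n\E[Z(\tau_i)].
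\]
\end{lem}

\begin{proof}
We have $\tau_i-S_i=(N(\tau_i)-i)/\lambda-Z(\tau_i)+Z(S_i)$ and $\E[Z(S_i)]=0$. The number $N(\tau_i)-i$ counts the later orders in the batch of order $i$. Its sum over batch $j$ is $B_j(B_j-1)/2$.
\end{proof}

The next lemma provides a way to compute $V$.

\begin{lem}\label{corrector}
Let $U\ge0$ be a right-continuous adapted process such that the variables $U(S_n)$ have a common integrable law, $\inf_tU(t)=0$ almost surely, and $\E[Z(\tau)]=\E[U(0)-U(\tau)]$ for all $\tau\in\T$. Then $V=\E[U(0)]$, and for every policy,
\begin{equation}\label{unified}
\E[W_n]=\E\Bigl[\sum_j\Bigl(\frac{B_j(B_j-1)}{2\lambda}+B_jU(\sigma_j)\Bigr)\Bigr]-nV.
\end{equation}
\end{lem}

\begin{proof}
Since $U\ge0$, we have $V\le\E[U(0)]$. The time $\sigma=\inf\{t:U(t)<\eps\}$ is finite, and
\[
\E[U(\sigma\wedge S_k)]\le\eps+\E[U(S_k);\sigma>S_k].
\]
The last term tends to zero by uniform integrability. Hence $V=\E[U(0)]$, and Lemma \ref{identity} gives Eq.~\eqref{unified}.
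\end{proof}

We now calculate $V$ for three classes of inputs. When only the orders are observed, we use the following \emph{timer representation} \cite[Appendix A2]{Bre81}: for each stopping time $\sigma$, there is an $\F_{S_n}$-measurable $t_n\in[0,\infty]$ such that $\sigma\wedge S_{n+1}=(S_n+t_n)\wedge S_{n+1}$ on $\{\sigma\ge S_n\}$.

\medskip
1. \emph{Renewal input, with only the orders observed.} Put $R(t)=S_{N(t)+1}-t$. For $\tau\in\T$, the index $N(\tau)+1$ is a bounded stopping time of $\{\F_{S_n}\}$. Thus, for any input with $\E[X_n\mid\F_{S_n}]=1/\lambda$ for all $n$, optional stopping of $S_n-n/\lambda$ gives
\begin{equation}\label{residual}
\E[Z(\tau)]=\E[R(\tau)]-1/\lambda.
\end{equation}
In the renewal case, let $e(a)=\E[X_0-a\mid X_0>a]$ for those $a\ge0$ with $\Prob(X_0>a)>0$. The timer representation gives $\E[R(\tau)]=\E[e(\tau-S_{N(\tau)})]$. If $\tau$ is the minimum of $S_k$ and the first time $t$ with $t-S_{N(t)}=a$, then $\E[R(\tau)]\to e(a)$ as $k\to\infty$. So $V=\sup_ae(a)-1/\lambda$.

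\medskip
2. \emph{Markovian arrival process (MAP), with the phase observed.} Let the phase $J(t)$ be a finite Markov chain with irreducible generator $D=D_0+D_1$, where $D_1\ne0$ contains the rates of the transitions that bring an order. Let $\pi$ be its stationary law and $d=D_1\mathbf 1$. Then $\lambda=\pi d$, and $J(0)$ has the law $\pi^0=\pi D_1/\lambda$, which is the unique stationary law of the chain $J(S_n)$. Choose $g$ with $Dg=\lambda\mathbf1-d$. The process
\[
M(t)=N(t)-\lambda t+g(J(t))-g(J(0))
\]
is a martingale, and it has an integrable bound on each $[0,S_k]$. Therefore,
\begin{equation}\label{MAP}
\lambda\E[Z(\tau)]=\E[g(J(0))-g(J(\tau))],\qquad\tau\in\T.
\end{equation}
Lemma \ref{corrector} applies with $U=(g(J)-\min g)/\lambda$. So $V=(\pi^0g-\min g)/\lambda$. A Markov-modulated Poisson process (MMPP) is the case of diagonal $D_1$.

\medskip
3. \emph{Two-phase MMPP, with only the orders observed.} In phase $i\in\{1,2\}$, orders arrive at rate $\lambda_i$ and the phase changes at rate $r_i>0$. Assume $\lambda_1>\lambda_2\ge0$, and put $r=r_1+r_2$. Let $\eta_1<\eta_2$ be the eigenvalues of $-D_0$, that is, the roots of
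\[
p(x)=(x-\lambda_1)(x-\lambda_2)-r(x-\lambda).
\]
The signs of $p$ at $\lambda_2,\lambda,\lambda_1$ show that $\lambda_2<\eta_1<\lambda<\lambda_1<\eta_2$. Let $\F_t$ be the history of the orders on $(-\infty,t]$. Their intensity is $\Lambda(t)=\E[\lambda_{J(t)}\mid\F_t]$. By the filtering equations \cite[Chapter IV]{Bre81}, between orders we have
\begin{equation}\label{filter}
\Lambda'=p(\Lambda)=-(\Lambda-\eta_1)(\eta_2-\Lambda),
\end{equation}
and at an order $\Lambda$ jumps from $x$ to $\phi(x)=\lambda_1+\lambda_2-\lambda_1\lambda_2/x$.

The map $\phi$ is nondecreasing, with $\phi(\eta_1)>\eta_1$ and $\phi(\lambda_1)=\lambda_1$. Thus $\Lambda$ never leaves $(\eta_1,\lambda_1]$, and it lies in this interval after any sufficiently long gap. Arbitrarily long gaps occur in both the past and the future. Consequently,
\[
\Lambda(t)>\eta_1,\qquad\inf_t\Lambda(t)=\eta_1,\qquad
\Lambda_n:=\Lambda(S_n)\in[\phi(\eta_1),\lambda_1].
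\]
Take $g_i=(\lambda_i-\lambda)/r$ in Eq.~\eqref{MAP} and condition on the observed history. Lemma \ref{corrector} then applies with
\begin{equation}\label{Uhidden}
U(t)=\frac{\Lambda(t)-\eta_1}{\lambda r}.
\end{equation}
Since $\E[\Lambda_0]=(\pi_1\lambda_1^2+\pi_2\lambda_2^2)/\lambda$, we obtain the last entry of Table \ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Input & Observed & $V$\\
\hline
Poisson & orders & $0$\\
Renewal & orders & $\sup_ae(a)-1/\lambda$\\
MAP & orders and phase & $(\pi^0g-\min g)/\lambda$\\
Two-phase MMPP & orders & $(\pi_1\lambda_1^2+\pi_2\lambda_2^2-\lambda\eta_1)/(\lambda^2r)$\\
\hline
\end{tabular}
\caption{The constant $V$ for several inputs.}\label{tab}
\end{table}

\section{Properties of the Filter \& Two Limiting Functions}\label{sec:prop}

The three lemmas in this section are needed only in Section \ref{sec:markov}. The first concerns the hidden two-phase model and describes how rarely $U$ is small. For this model, define
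\[
\alpha=\frac{\eta_1}{\eta_2-\eta_1},\qquad
a_\alpha=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}},\qquad
G(x)=\frac{(x-\eta_1)^\alpha}{(\eta_2-x)^{1+\alpha}},
\]
\begin{equation}\label{beta}
\kappa(x)=\frac{1/G(x)}{\E[1/G(\Lambda_0)]},\qquad
\beta=\frac{a_\alpha(\lambda r)^\alpha\,\E[1/G(\Lambda_0)]}{(\eta_2-\eta_1)^{1+\alpha}}.
\end{equation}
On $[\phi(\eta_1),\lambda_1]$, the function $\kappa$ is bounded above and bounded away from zero.

\begin{lem}\label{hit}
Given $\F_{S_n}$, the probability that $U$ falls to $\eps$ during gap $n$ is
\[
a_\alpha^{-1}\beta\,\kappa(\Lambda_n)\,\eps^\alpha(1+O(\eps))\qquad(\eps\to0),
\]
uniformly in $\Lambda_n$. Moreover, there is a bounded function $\psi$ such that
\[
\E[\psi(\Lambda_{n+1})\mid\F_{S_n}]=\psi(\Lambda_n)+\kappa(\Lambda_n)-1.
\]
\end{lem}

\begin{proof}
By Eq.~\eqref{filter}, the probability that $\Lambda$ falls from $x$ to $y\in(\eta_1,x)$ before the next order is
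\[
\exp\Bigl(-\int_y^x\frac{s\,ds}{(s-\eta_1)(\eta_2-s)}\Bigr)=\frac{G(y)}{G(x)}.
\]
Taking $y=\eta_1+\lambda r\eps$ proves the first claim.

The sequence $\Lambda_n$ is a stationary Markov chain; call its kernel $P$. Fix $y_0\in(\eta_1,\phi(\eta_1))$. From any state, $\Lambda$ reaches $y_0$ before the next order with probability at least $G(y_0)/G(\lambda_1)$. On that event, the law of the next state does not depend on the starting state. This is Doeblin's condition. Since $\E[\kappa(\Lambda_0)]=1$, the functions $P^j(\kappa-1)$ tend to zero uniformly at a geometric rate. We may take $\psi=-\sum_{j\ge0}P^j(\kappa-1)$.
\end{proof}

Next, we study the equation that governs the choice between an even load and a favorable clearing time. For $\alpha>0$ and $v>0$, let $w_v$ be the maximal solution of
\begin{equation}\label{ode}
w'(x)=\bigl(w(x)-x^2/2\bigr)_+^{1+\alpha},\qquad w(x)=v\quad\text{for }x\le-\sqrt{2v}.
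\end{equation}
The right side is continuously differentiable in $(x,w)$. Hence $w_v$ is unique, twice continuously differentiable, nondecreasing in $x$, and strictly increasing in $v$.

\begin{lem}\label{critical}
There is a unique $v_\alpha\in(0,\infty)$ such that $w_v$ is bounded on $\mathbb R$ for $v<v_\alpha$, and tends to infinity at a finite point for $v>v_\alpha$.
\end{lem}

\begin{proof}
Let $v_\alpha=\sup\{v:w_v\text{ is bounded}\}$. As long as $w_v\le2v$, its derivative is at most $(2v)^{1+\alpha}$ and vanishes for $|x|\ge2\sqrt v$. For small $v$, we have $4\sqrt v(2v)^{1+\alpha}<v$, so $w_v$ never reaches $2v$. For large $v$, the inequality $w_v'\ge(w_v-1/2)^{1+\alpha}$ on $[0,1]$ forces an explosion before $x=1$. Thus $0<v_\alpha<\infty$.

Let $v>v'>v_\alpha$, and suppose that $w_v$ does not explode. Then neither does $w_{v'}$. If $w_{v'}(x)\le x^2/2$ at some $x\ge0$, then $w_{v'}$ is constant from that point on, which contradicts $v'>v_\alpha$. Therefore, the positive function $h=w_v-w_{v'}$ satisfies $h'\ge h^{1+\alpha}$ on $[0,\infty)$. It must explode, which is a contradiction.
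\end{proof}

\begin{rem}
Let $x_0$ be the largest zero of the derivative of the Airy function. For $\alpha=1$, the function $x^2/2-\mathrm{Ai}'(x)/\mathrm{Ai}(x)$ on $[x_0,\infty)$, extended by a constant to the left, is a global unbounded solution of Eq.~\eqref{ode}. Hence $v_1=x_0^2/2\approx0.519$.
\end{rem}

The last lemma plays the role that truncated Poisson variables play in \cite{WCC}. Let $\xi$ be standard normal with distribution function $\Phi$. For $I>0$ and $z\in(-\infty,\infty]$, put
\[
\rho(z)=\VAR[\xi\wedge z],\qquad H_I(z)=I\rho(z)-(I-1)\Phi(z).
\]

\begin{lem}\label{normal}
For real $z$, we have $H_I(z)<1=H_I(\infty)$. If $I\le1$, then $H_I$ is positive and strictly increasing. If $I>1$, then $H_I(z)<0$ for $z<-\sqrt{2I/(I-1)}$.
\end{lem}

\begin{proof}
For absolutely continuous $f$, the Gaussian variance inequality states that $\VAR[f(\xi)]\le\E[f'(\xi)^2]$ \cite{Che81}. It gives $\rho\le\Phi$, and hence $H_I\le\Phi$. The second claim follows from $\rho>0$ and
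\[
\rho'(z)=2(1-\Phi(z))\E[(z-\xi)_+]>0.
\]
For $z<0$, the density of $z-\xi$ given $\xi<z$ is proportional to $e^{-|z|t-t^2/2}$. This law is stochastically smaller than the exponential law with rate $|z|$. Thus $\rho(z)\le\E[(z-\xi)_+^2]\le2\Phi(z)/z^2$, which proves the third claim.
\end{proof}

\section{Comparison of $AOD$ under a Fixed Expected Cycle Length}\label{sec:main}

We return to the general input of Assumption \ref{asm}. For real $q\ge1$, recall that $A(q)$ is the infimum of $AOD$ over policies with $m\ge q$, that is, with $\E[C]\ge q/\lambda$. Put
\[
\Delta(q)=\frac{q-1}{2\lambda}-A(q).
\]
For integer $q$, this is the loss from using QP.

\begin{thm}\label{main}
Under Assumption \ref{asm}, $\Delta(q)\le V$ for every $q\ge1$, and
\[
\lim_{q\to\infty}\Delta(q)=V.
\]
This includes the case $V=\infty$. The limit is unchanged if the mean load is required to equal $q$.
\end{thm}

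\begin{proof}
Consider any policy. For each value of its initial randomization, $\tau_i$ belongs to $\T$. Hence $\E[Z(\tau_i)]\le V$. There are at most $K_n+1$ batches and their sizes sum to $n$, so $\sum_jB_j^2\ge n^2/(K_n+1)$. Lemma \ref{identity} and Jensen's inequality yield
\[
\frac{\E[W_n]}{n}\ge\frac1{2\lambda}\Bigl(\frac{n}{\E[K_n]+1}-1\Bigr)-V.
\]
Letting $n\to\infty$ proves that $\Delta(q)\le V$.

For the converse, fix $\tau\in\T$ with $\tau\le S_\ell$, and let $q>\ell$ be an integer. Write $\tau^{(k)}=\tau\circ\theta^{kq}$ and $N^{(k)}=N(\tau)\circ\theta^{kq}$. Consider the policy that clears at the times
\[
S_{kq}+\tau^{(k)},\qquad k=1,2,\dots.
\]
These are stopping times, and the $k$-th lies in $[S_{kq},S_{(k+1)q})$. So the mean load is $q$.

Under QP, orders $kq+1,\dots,(k+1)q$ all leave at $S_{(k+1)q}$. Under the new policy, for $k\ge1$, the first $N^{(k)}$ of them leave at $S_{kq}+\tau^{(k)}$. The others leave at $S_{(k+1)q}+\tau^{(k+1)}$. Their total delay therefore changes by
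\[
(q-N^{(k)})\tau^{(k+1)}-N^{(k)}\bigl(S_{(k+1)q}-S_{kq}-\tau^{(k)}\bigr).
\]
Since $0\le N^{(k)}\le\ell$, stationarity bounds the expectation of this change by $(q+\ell)\E[\tau]-\E[N(\tau)S_q]$. The first $q$ orders have finite expected delay and do not affect the long-run average. Dividing by $q$, we obtain
\[
\frac{q-1}{2\lambda}-AOD\ge\E\Bigl[N(\tau)\frac{S_q}{q}\Bigr]-\Bigl(1+\frac\ell q\Bigr)\E[\tau].
\]
By the ergodic theorem, $S_q/q\to1/\lambda$ in $L^1$. As $N(\tau)$ is bounded, the right side tends to $\E[Z(\tau)]$.

For noninteger $q$, randomize at time zero between the policies for $\lfloor q\rfloor$ and $\lfloor q\rfloor+1$, so that the weighted harmonic mean of these integers is $q$. The mean load is then $q$. Their weighted arithmetic mean is $q+O(1/q)$, so the same limiting bound holds. Thus $\liminf_q\Delta(q)\ge\E[Z(\tau)]$. Taking the supremum over $\tau$ completes the proof.
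\end{proof}

The theorem identifies all inputs for which QP retains its optimality.

\begin{cor}\label{char}
Under Assumption \ref{asm}, the following are equivalent:
\begin{enumerate}
\item[(a)] QP attains $A(q)$ for every positive integer $q$;
\item[(b)] QP attains $A(q)$ for infinitely many integers $q$;
\item[(c)] $V=0$;
\item[(d)] $\E[R(\tau)\mid\F_\tau]\le1/\lambda$ almost surely, for every $\tau\in\T$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{main} gives the equivalence of (a), (b) and (c). Under (d), we have $\E[X_n\mid\F_{S_n}]\le1/\lambda$. Equality holds because $\E[X_n]=1/\lambda$. Then Eq.~\eqref{residual} gives (c).

Assume (c). For $F\in\F_{S_n}$, stopping at $S_{n+1}$ on $F$ and at $S_n$ otherwise gives $\E[1/\lambda-X_n;F]\le0$. Again it follows that $\E[X_n\mid\F_{S_n}]=1/\lambda$. Now let $\tau\le S_k$ and $F\in\F_\tau$. Apply Eq.~\eqref{residual} to the stopping time that equals $\tau$ on $F$ and $S_k$ otherwise. The result is $\E[R(\tau)-1/\lambda;F]\le0$, which proves (d).
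\end{proof}

\begin{rem}
Let $\widetilde N$ be the time-stationary version of the input. The Palm formula for the variance \cite[Section 3.5]{DVJ} reads
\[
\VAR[\widetilde N(t)]=\lambda t+2\lambda\int_0^t(\E[N(s)]-\lambda s)\,ds.
\]
Taking $\tau=s\wedge S_k$ and letting $k\to\infty$ bounds the integrand by $\lambda V$. Hence $\VAR[\widetilde N(t)]\le\lambda t(1+2\lambda V)$. If the variance of the order count exceeds its mean on even one interval, then $V>0$, and QP is suboptimal for all large $q$.
\end{rem}

\section{Comparison of $AOD$ under Markovian Input}\label{sec:markov}

We first find the error in Theorem \ref{main} for the hidden two-phase model. By Eq.~\eqref{unified}, a good policy should have nearly equal loads and should clear when $U$ is small. These aims conflict, because $U$ becomes small only during a long gap.

\begin{thm}\label{rate}
Suppose that the input is a two-phase MMPP with $\lambda_1>\lambda_2\ge0$ and $r_1,r_2>0$, and that only the orders are observed. Then, as $q\to\infty$,
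\[
A(q)=\frac{q-1}{2\lambda}-V+(v_\alpha+o(1))(\lambda\beta^2q)^{-\gamma},
\qquad\gamma=\frac{\eta_2-\eta_1}{\eta_2+\eta_1},
\]
where $V$, $\beta$ and $v_\alpha$ are given by Table \ref{tab}, Eq.~\eqref{beta} and Lemma \ref{critical}.
\end{thm}

\begin{proof}
Put $\eps_q=(\lambda\beta^2q)^{-\gamma}$ and $L=\sqrt{\lambda q\eps_q}$. Since $\gamma=1/(1+2\alpha)$, we have
\[
\beta\eps_q^\alpha L=1,\qquad L\to\infty,\qquad L/q\to0.
\]
Let $c=c(q)$ be any real center with $c/q\to1$. With $U$ as in Eq.~\eqref{Uhidden}, assign to a batch of size $B$ leaving at time $\sigma$ the penalty
\[
\Gamma(c)=\frac{(B-c)^2}{2L^2}+\frac Bq\,\frac{U(\sigma)}{\eps_q}.
\]
Because $\sum_jB_j=n$, Eq.~\eqref{unified} becomes
\begin{equation}\label{scaled}
\lambda\E[W_n]=n\Bigl(q-\frac12-\lambda V\Bigr)+\E\Bigl[\sum_j\Bigl(L^2\Gamma_j(q)-\frac{q^2}2\Bigr)\Bigr].
\end{equation}
We show that the least average penalty per batch is $v_\alpha+o(1)$. All error terms below refer to $q\to\infty$ and are uniform in the policy and the horizon.

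\medskip
\emph{Step 1: one gap.} Fix a solution $w=w_v$ of Eq.~\eqref{ode}. Let $b_i$ be the load at $S_i$, including order $i$ and before any clearing, and put $x_i=(b_i-c)/L$. Let $\chi_i$ indicate a clearing in gap $i$, and let $\Gamma^{(i)}$ be the resulting penalty with center $c$. Define
\[
f_i=w(x_i)+\frac{w'(x_i)\psi(\Lambda_i)}L,\qquad
f_i^+=w(x_i+1/L)+\frac{w'(x_i+1/L)\psi(\Lambda_{i+1})}L,
\]
\[
\mathcal D_i=\E\bigl[\chi_i\Gamma^{(i)}+(1-\chi_i)f_i^+\mid\F_{S_i}\bigr]-f_i.
\]
Suppose that $x_i$ lies in a fixed compact interval within the domain of $w$, and write $y_i=w(x_i)-x_i^2/2$. Uniformly on this interval, $b_i/q\to1$ and $f_i^+=w(x_i)+O(1/L)$. Taylor's formula and Lemma \ref{hit} give
\begin{equation}\label{taylor}
\E[f_i^+\mid\F_{S_i}]-f_i=\frac{\kappa(\Lambda_i)}L(y_i)_+^{1+\alpha}+O(L^{-2}).
\end{equation}

Within a gap, $U$ is strictly decreasing along a deterministic curve. By the timer representation, a policy therefore chooses an $\F_{S_i}$-measurable number $u\in[0,U(S_i)/\eps_q]$ and clears if $U$ reaches $u\eps_q$ in that gap. The choice $u=0$ means no clearing. Let $u_0=2\max w+2$, with the maximum taken over the compact interval. If $u>u_0$ and $q$ is large, then $\Gamma^{(i)}\ge f_i^+$ whenever $\chi_i=1$. In this case, Eq.~\eqref{taylor} gives $\mathcal D_i\ge-O(L^{-2})$.

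If $u\le u_0$, Lemma \ref{hit} shows that the conditional probability of clearing is
\[
\frac{\kappa(\Lambda_i)u^\alpha}{a_\alpha L}(1+o(1)).
\]
On that event, $\Gamma^{(i)}-f_i^+=u-y_i+o(1)$. Hence
\[
\mathcal D_i=\frac{\kappa(\Lambda_i)}L\Bigl((y_i)_+^{1+\alpha}-\frac{u^\alpha(y_i-u)}{a_\alpha}\Bigr)+o(1/L).
\]
Since $\max_{u\ge0}u^\alpha(y-u)=a_\alpha y_+^{1+\alpha}$, we conclude that
\begin{equation}\label{drift}
\mathcal D_i\ge-o(1/L)\ \text{ for every }u,\qquad
\mathcal D_i=o(1/L)\ \text{ for }u=\frac{\alpha(y_i)_+}{1+\alpha}.
\end{equation}

\medskip
\emph{Step 2: the lower bound.} Take $v<v_\alpha$, so that $w$ is bounded. Choose $x_*>1$ with $(x_*-1)^2/2>\sup w$. Then $w$ is constant on each of the two half-lines $|x|\ge x_*-1$. If $|x_i|>x_*$, we have $f_i=f_i^+\le x_i^2/2$, and so $\mathcal D_i\ge0$. Each batch has at most $2x_*L+1$ indices with $|x_i|\le x_*$. Thus Eq.~\eqref{drift} gives
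\[
\sum_{i=1}^{n-1}\E[\mathcal D_i]\ge-o(1)\E[K_n'].
\]
After a clearing, the next load is $1$. For large $q$, this means that $f_{i+1}=\chi_iv+(1-\chi_i)f_i^+$. The sum on the left therefore equals
\[
\E\Bigl[\sum_{i=1}^{n-1}\chi_i(\Gamma^{(i)}-v)+f_n-f_1\Bigr].
\]
The $f_i$ are bounded, $\sum_{i<n}\chi_i=K_n'-1$, and the last batch has a nonnegative penalty. Hence, for a constant $C_v$,
\begin{equation}\label{lower}
\E\Bigl[\sum_j\Gamma_j(c)\Bigr]\ge(v-o(1))\E[K_n']-C_v.
\end{equation}
Insert this bound, with $c=q$, into Eq.~\eqref{scaled}. The resulting coefficient of $\E[K_n']$ is negative, because $L/q\to0$. For a policy with $m\ge q$, we have $\limsup_n\E[K_n']/n\le1/q$. It follows that
\[
AOD\ge\frac{q-1}{2\lambda}-V+(v-o(1))\eps_q.
\]
Letting $v\uparrow v_\alpha$ proves the lower bound.

\medskip
\emph{Step 3: a nearly optimal policy.} Take $v=v_\alpha+\delta^2$ with $\delta>0$, and let $x_\infty$ be the explosion point of $w$. First consider using $u=1$ in every gap until the current cycle ends. Each gap then ends the cycle with conditional probability at least a constant times $1/L$. The number of further orders is dominated by a geometric variable with mean $O(L)$. Thus, from any $x_i\in[-\sqrt{2v},x_\infty+1]$, the conditional expected penalty is at most a constant $C_v'$ that does not depend on $q$.

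Choose $\bar x\in(-\sqrt{2v},x_\infty)$ with $w(\bar x)>C_v'+1$. Define a policy by
\[
u=\frac{\alpha(y_i)_+}{1+\alpha}\quad\text{if }x_i<\bar x,\qquad
u=1\quad\text{if }x_i\ge\bar x.
\]
A cycle starts with $f_i=v$. While $x_i<-\sqrt{2v}-1$, there is no clearing and $\mathcal D_i=0$. There are then $O(L)$ gaps before $x_i$ reaches $\bar x$, and each has $\mathcal D_i=o(1/L)$ by Eq.~\eqref{drift}. At the first index with $x_i\ge\bar x$, we have $f_i>C_v'$. Summing up to this index or to the end of the cycle, whichever comes first, shows that the expected penalty of a cycle, given its past, is at most $v+o(1)$.

For fixed large $q$, the system regenerates whenever a cycle ends with $x_i\ge\bar x$, because it is then empty and $U=\eps_q$. Each cycle ends in this way with conditional probability bounded away from zero, and the loads have uniformly geometric tails. The renewal reward theorem therefore applies. Let $m$ be the mean load, and let $\overline\Gamma(c')$ be the long-run penalty per batch of this policy, evaluated with any center $c'$. We have
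\begin{equation}\label{centers}
\overline\Gamma(c)\le v_\alpha+\delta^2+o(1),\qquad
\overline\Gamma(c')=\overline\Gamma(m)+\frac{(m-c')^2}{2L^2}.
\end{equation}

\medskip
\emph{Step 4: matching the mean load.} By Eq.~\eqref{centers}, $m-c=O(L)$, so $m/q\to1$. We may thus use $m$ as the center in Eq.~\eqref{lower}, and obtain $\overline\Gamma(m)\ge v_\alpha-o(1)$. Then Eq.~\eqref{centers} gives $|m-c|\le2\delta L$ for large $q$.

Use the two centers $c=q\pm2\delta L$. The corresponding policies have mean loads $m_-\le q\le m_+$, both within $4\delta L$ of $q$. By Eq.~\eqref{centers}, both satisfy $\overline\Gamma(q)\le v_\alpha+9\delta^2+o(1)$. Randomize between them at time zero so that the mean load is $q$. Eq.~\eqref{scaled} now yields
\[
A(q)\le\frac{q-1}{2\lambda}-V+(v_\alpha+9\delta^2+o(1))\eps_q.
\]
Letting $\delta\downarrow0$ completes the proof.
\end{proof}

We next compare the HPs with QP and the TPs. None of these policies uses the phase, so it does not matter whether it is observed. For a MAP, the stationary mean rate of the quadratic variation of $M$ is
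\begin{equation}\label{disp}
\lambda I:=\sum_{i,j}\pi_i\bigl[(D_0)_{ij}(g_j-g_i)^2+(D_1)_{ij}(1+g_j-g_i)^2\bigr]
=\lambda+2\lambda(\pi^0g-\pi g).
\end{equation}
The equality follows by expanding the second square and using
\[
\sum_{i,j}\pi_iD_{ij}(g_j-g_i)^2=-2\sum_i\pi_ig_i(\lambda-d_i).
\]
We have $I>0$, since otherwise $M$ would have no jumps and would equal $-\lambda t$. The jumps of $M$ are bounded. By the martingale central limit theorem, from every initial phase,
\begin{equation}\label{clt}
\frac{N(t)-\lambda t}{\sqrt{\lambda It}}\Rightarrow\xi.
\end{equation}
The second moments converge as well, because $\E[M(t)^2]/t\to\lambda I$. Hence the squares in Eq.~\eqref{clt} are uniformly integrable, and $I$ is the usual asymptotic index of dispersion.

\begin{thm}\label{hybrid}
Suppose that the input is a finite irreducible MAP for which the chain $J(S_n)$ is aperiodic. Let $T\to\infty$ with
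\[
\frac{q_H-\lambda T}{\sqrt{\lambda IT}}\to z\in(-\infty,\infty],
\]
where $q_H=\infty$ is allowed and gives the TPs. Then each of HP1 and HP2, with its own mean load $m$, satisfies
\[
AOD=\frac{m-1}{2\lambda}+\frac{H_I(z)}{2\lambda}+o(1).
\]
\end{thm}

\begin{proof}
The phases at successive clearings form a finite Markov chain. For large $q_H$, all its transition probabilities are positive, since any phase can be reached with fewer than $q_H$ orders before the timer expires. Start a cycle from the stationary law of this chain. Let $B$ be its load and $\sigma$ its end, so that $m=\E[B]$. Apply the Markov renewal reward theorem to Eq.~\eqref{unified}, with $U=(g(J)-\min g)/\lambda$. This gives
\begin{equation}\label{HPformula}
2\lambda\,AOD=m-1+\frac{\VAR[B]}m+\frac{2\E[Bg(J(\sigma))]}m-2\pi^0g.
\end{equation}
The limits below hold from each initial phase, and hence uniformly over initial laws.

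Under HP1, $B=N(T)\wedge q_H$. Eq.~\eqref{clt} and uniform integrability imply that $m/(\lambda T)\to1$, that $\VAR[B]/m\to I\rho(z)$, and that $B/m\to1$ in $L^1$. It remains to find the limit of
\[
\E[g(J(\sigma))]=\E[g(J(T));N(T)<q_H]+\E[g(J(S_{q_H}));S_{q_H}\le T].
\]
For fixed $t$, the event $\{N(T)<q_H\}$ is contained in $\{N(T-t)<q_H\}$, and both probabilities tend to $\Phi(z)$. We may therefore replace the first event by the second. Apply the Markov property at $T-t$, let $T\to\infty$, and then let $t\to\infty$. The first expectation tends to $\Phi(z)\pi g$.

Likewise, for fixed $k$, we may replace $\{S_{q_H}\le T\}$ by $\{S_{q_H-k}\le T\}$. Apply the strong Markov property at $S_{q_H-k}$ and then let $k\to\infty$. By aperiodicity, the second expectation tends to $(1-\Phi(z))\pi^0g$. Substituting into Eq.~\eqref{HPformula} and using Eq.~\eqref{disp}, we obtain
\[
2\lambda\,AOD-(m-1)\to I\rho(z)-2\Phi(z)(\pi^0g-\pi g)=H_I(z).
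\]

Under HP2, the part of a cycle after its first order is an HP1 cycle with quantity limit $q_H-1$. Adding one order to that load changes none of the limits above.
\end{proof}

To compare policies at the same $\E[C]$, fix a real $z$ and a large integer $q$, and put
\[
q_H=\bigl\lceil q+\sqrt{Iq}\,\E[(z-\xi)_+]\bigr\rceil.
\]
A sequence of timers with standardized limit $z'$ gives $m=q_H-\sqrt{Iq}\,(\E[(z'-\xi)_+]+o(1))$. The expectation is strictly increasing in $z'$, and $m$ is continuous in $T$. By the intermediate value theorem, we can choose timers for which $m=q$ exactly and the standardized limit is $z$. Denote such a policy, of either type, by $\mathrm{HP}(q,z)$.

\begin{cor}\label{ranking}
Under the assumptions of Theorem \ref{hybrid}, fix a real $z$. For all sufficiently large integers $q$, the following hold at the common mean load $q$.
\begin{enumerate}
\item[(a)] $\mathrm{HP}(q,z)$ has smaller $AOD$ than TP1 and TP2.
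\item[(b)] If $I\le1$, then QP has smaller $AOD$ than $\mathrm{HP}(q,z)$.
\item[(c)] If $I>1$ and $z<-\sqrt{2I/(I-1)}$, then $\mathrm{HP}(q,z)$ has smaller $AOD$ than QP.
\end{enumerate}
Every finite irreducible MMPP with a nonconstant order rate satisfies these assumptions and has $I>1$.
\end{cor}

\begin{proof}
Parts (a)--(c) follow from Theorem \ref{hybrid} and Lemma \ref{normal}. For an MMPP, two successive orders can occur in the same phase, so $J(S_n)$ is aperiodic. Since $D_1$ is diagonal, Eq.~\eqref{disp} gives
\[
\lambda I=\lambda+\sum_{i\ne j}\pi_iD_{ij}(g_j-g_i)^2.
\]
If the order rate is nonconstant, then so is $g$. Irreducibility makes the sum positive.
\end{proof}

\section{Conclusion}\label{sec:concl}

For stationary ergodic input with a finite mean interarrival time, one constant $V$ bounds the loss of QP at every load and equals its limiting loss at large loads (see Theorem \ref{main}). The optimality of QP under Poisson input is an instance of $V=0$ (see Corollary \ref{char}). The loss can be substantial: in the two-phase model, Table \ref{tab} shows that $V\to\infty$ as $r\to0$ with $\pi,\lambda_1,\lambda_2$ fixed. For that model with hidden phases, we have also found the leading error in the limit (see Theorem \ref{rate}). Under Markov modulation and at large loads, an ordinary hybrid policy already recovers part of the loss (see Corollary \ref{ranking}).

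When $V>0$, our results do not give the exact value of $A(q)$ at a finite load. The rate of convergence with more than two hidden phases, and the growth of $\Delta(q)$ when $V=\infty$, are also not determined here.

\begin{thebibliography}{99}

\bibitem{BCH11} J.~H. Bookbinder, Q.~Cai and Q.-M. He. Shipment consolidation by private carrier: the discrete time and discrete quantity case. \emph{Stochastic Models}, 27:664--686, 2011.

\bibitem{Bre81} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{CMW14} S.~\c{C}etinkaya, F.~Mutlu and B.~Wei. On the service performance of alternative shipment consolidation policies. \emph{Operations Research Letters}, 42:41--47, 2014.

\bibitem{Che81} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Annals of Probability}, 9:533--535, 1981.

\bibitem{DVJ} D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Volume I, second edition. Springer, 2003.

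\bibitem{DS73} R.~K. Deb and R.~F. Serfozo. Optimal control of batch service queues. \emph{Advances in Applied Probability}, 5:340--361, 1973.

\bibitem{Gor69} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady}, 10:1174--1176, 1969.

\bibitem{HBC20} Q.-M. He, J.~H. Bookbinder and Q.~Cai. Optimal policies for stochastic clearing systems with time-dependent delay penalties. \emph{Naval Research Logistics}, 2020. doi:10.1002/nav.21931.

\bibitem{Kus84} H.~J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{LRL} T.~Lu, R.~Ren and S.~Liu. Stochastic aggregation with prescribed resources and additive delay. arXiv:2611.13757, 2026.

\bibitem{Ross69} S.~M. Ross. Optimal dispatching of a Poisson process. \emph{Journal of Applied Probability}, 6:692--699, 1969.

\bibitem{Stid74} S.~Stidham. Stochastic clearing systems. \emph{Stochastic Processes and their Applications}, 2:85--113, 1974.

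\bibitem{Stid77} S.~Stidham. Cost models for stochastic clearing systems. \emph{Operations Research}, 25:100--127, 1977.

\bibitem{WCC} B.~Wei, S.~\c{C}etinkaya and D.~B.~H. Cline. Analytical results on the service performance of stochastic clearing systems. arXiv:1912.05904, 2019.

\bibitem{WCCb} B.~Wei, S.~\c{C}etinkaya and D.~B.~H. Cline. Stochastic clearing systems with multiple input processes. arXiv:1912.05933, 2019.

\bibitem{WCCc} B.~Wei, S.~\c{C}etinkaya and D.~B.~H. Cline. Inbound replenishment and outbound dispatch decisions under hybrid shipment consolidation policies: an analytical model and comparison. arXiv:2012.02392, 2020.

\end{thebibliography}

\appendix

\section{Appendix: The Case with Several Commodities}

Suppose that the delay of order $n$ carries a weight $\omega_n=\omega_0\circ\theta^n$, known at time $S_n$. The weight may represent the commodity or the size of the order, and it may depend on the arrival times. Assume that $0<\underline\omega\le\omega_0\le\overline\omega<\infty$ for constants $\underline\omega,\overline\omega$, and normalize so that $\E[\omega_0]=1$. Define $A_\omega(q)$ in the same way as $A(q)$, with $W_n$ replaced by $\sum_{i\le n}\omega_i(\tau_i-S_i)$. Put
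\[
Y_n=\omega_1+\dots+\omega_n,\qquad Y(t)=Y_{N(t)},\qquad
V_\omega=\sup_{\tau\in\T}\E\bigl[\omega_0(Y(\tau)/\lambda-\tau)\bigr].
\]

\begin{thm}
Under Assumption \ref{asm} and these conditions on the weights, the quantity
\[
\frac{q-\E[\omega_0^2]}{2\lambda}-A_\omega(q)
\]
is at most $V_\omega$ for every $q\ge1$, and it tends to $V_\omega$ as $q\to\infty$.
\end{thm}

\begin{proof}
Shifting to order $i$ and using Assumption \ref{asm}, we have
\[
\E[\omega_i(\tau_i-S_i)]\ge\frac1\lambda\E[\omega_i(Y(\tau_i)-Y_i)]-V_\omega.
\]
If $Q_j$ is the total weight of batch $j$, then
\[
2\sum_{i=1}^n\omega_i(Y(\tau_i)-Y_i)=\sum_jQ_j^2-\sum_{i=1}^n\omega_i^2.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\E\Bigl[\sum_jQ_j^2\Bigr]\ge\E\Bigl[\frac{Y_n^2}{K_n+1}\Bigr]\ge\frac{n^2}{\E[K_n]+1}.
\]
Summing over $i$, dividing by $n$ and letting $n\to\infty$ proves the first claim.

For the second claim, let $q>\overline\omega$ and draw $\zeta$ uniformly from $[0,q)$. Mark order $n$ if $(Y_{n-1},Y_n]$ meets $\zeta+q\mathbb Z$. Given the input and the observations, this happens with probability $\omega_n/q$. The policy that clears at marked orders therefore has mean load $q$. Order $i$ waits through gap $n\ge i$ with conditional probability $(1-(\omega_i+\dots+\omega_n)/q)_+$. By stationarity, the expected weighted delay of each order is
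\[
\E\Bigl[X_0\sum_{j\ge0}\omega_{-j}\Bigl(1-\frac{\omega_{-j}+\dots+\omega_0}q\Bigr)_+\Bigr].
\]
The inner sum is a Riemann sum for $\int_0^q(1-y/q)\,dy=q/2$. It falls short of this integral by $(2q)^{-1}\sum\omega_{-j}^2+O(1/q)$, where the sum runs over those $j$ with $\omega_{-j}+\dots+\omega_0\le q$. This shortfall is bounded, and it tends to $\E[\omega_0^2]/2$ almost surely by the ergodic theorem. Thus the expected weighted delay is $(q-\E[\omega_0^2])/(2\lambda)+o(1)$.

Now fix a stopping time $\tau\le S_\ell$, and postpone the clearing at each marked order $n$ to $S_n+\tau\circ\theta^n$. Let $\nu=\max\{k:Y_k\le q-\overline\omega\}$. The next marked index exceeds $n+\nu\circ\theta^n$, and $\nu>\ell$ for large $q$. So the mean load remains $q$. The postponement delays a weight of at most $q+\overline\omega$, and it advances the departure of a weight $Y(\tau)\circ\theta^n$. Its effect on the total weighted delay is at most
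\[
\bigl[(q+\overline\omega)\tau-Y(\tau)(S_\nu-\tau)\bigr]\circ\theta^n.
\]
For fixed $q$, each postponement affects a bounded number of orders, so end effects vanish in the long-run average. Multiplying by the marking probability, we find that the change per order is at most
\[
\E\Bigl[\omega_0\Bigl(\Bigl(1+\frac{\overline\omega}q\Bigr)\tau-Y(\tau)\frac{S_\nu-\tau}q\Bigr)\Bigr].
\]
The ergodic theorem gives $S_\nu/q\to1/\lambda$ almost surely. By Fatou's lemma, the upper limit of this expression is at most $-\E[\omega_0(Y(\tau)/\lambda-\tau)]$. Optimizing over $\tau$ proves the second claim.
\end{proof}

\end{document}
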